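# Quantale Evidence Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Topological Evidence Logic (TEL), pieces of evidence are open sets and are combined by intersection. Sedlár recently gave TEL a relevant base and asked what happens when evidence is combined by the fusion operation of a Routley–Meyer frame instead, so that it forms a quantale of up-sets. We show that, over the weak relevant logic $\mathsf B$, the resulting logic of interior with the global modality has a finite complete axiomatisation but is undecidable. Our two main results concern evidence itself. Firstly, over the frames for any of $\mathsf B$, $\mathsf{DW}$, $\mathsf{TW}$, $\mathsf T$, $\mathsf E$, $\mathsf{RW}$ and $\mathsf R$, the laws of evidence cannot be axiomatised in finitely many variables. Secondly, whether a finite quantale is a quantale of evidence is decidable in polynomial time over $\mathsf B$ and $\mathsf{DW}$, but undecidable over the other five logics and over associative frames.

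## 1 Introduction

Topological Evidence Logic [3] models pieces of evidence by open sets and evidential support by the interior operator. Three classical facts make this model tractable. The modal logic of interior is decidable [15], and it stays decidable when the global modality is added [3]. The laws of open sets are those of Heyting algebras, so they have a finite basis [21]. Finally, every finite distributive lattice of observations is the lattice of open sets of a space.

Sedlár [20] has shown that TEL can be built on relevant logic. He equips a Routley–Meyer frame with a topology of up-sets and axiomatises the resulting logic. In his models evidence is still combined by intersection, although relevant implication is the residual of a different operation, *fusion*. Consequently, evidence for $\varphi\to\psi$ and evidence for $\varphi$ need not yield evidence for $\psi$. His paper ends by proposing to replace topologies with quantales of up-sets under fusion and to investigate their modal logic.

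In this article, we carry out that proposal and determine what becomes of the three facts.

1. *The modal logic.* Over all Routley–Meyer frames, the logic of interior with the global modality is finitely axiomatisable (Theorem 3.7) but undecidable (Theorem 4.5).
2. *The laws of evidence.* Evidence need not form a distributive lattice, but it obeys an infinite sequence of *majority laws*. For every class of frames containing the rational projective line, which is an $\mathsf R$-frame, no sound axioms and rules in finitely many variables yield them all (Theorem 5.7).
3. *Representation.* A first-order condition describes the quantales that occur as quantales of evidence over $\mathsf B$ or $\mathsf{DW}$ (Proposition 6.2). Over $\mathsf{TW}$, $\mathsf T$, $\mathsf E$, $\mathsf{RW}$, $\mathsf R$ or associative frames, no algorithm recognises the finite ones (Theorem 6.9).

Quantales were proposed as algebras of observations by Abramsky and Vickers [1]. Our interior operator is a *conucleus*, and conuclear images of substructural logics are studied in [6, 17]. Relational semantics for relevant modal logics is due to Fuhrmann [7]. Kanovich, Kuznetsov and Scedrov [12] observed that distributivity has consequences even in the absence of conjunction, and our majority laws are similar traces of it. Theorem 5.7 uses the familiar method of non-representable algebras with representable small subalgebras; compare [2].

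Brown and Gurr [5] represent every associative quantale by binary relations, but their joins need not be unions. Representability by binary relations is undecidable for relation algebras [10] and for various reducts with intersection or complement [11]. Over abstract frames the difficulty has a different source, since a finite distributive quantale is always an algebra of sets of its join-irreducible elements. We use the projective frames of Lyndon [14] and Urquhart [22], and we extract grids from associativity as Knudstorp does [13]. The main new ingredient is an encoding that avoids intersection, and therefore generates only a finite quantale in a projective frame.

Section 2 introduces quantale TEL, Section 3 axiomatises it and Section 4 proves it undecidable. Section 5 treats the laws of evidence and Section 6 the representation problem. Section 7 concludes. Two standard lemmas are proved in the appendix.

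## 2 Quantale TEL

In this section, we define the semantics and show that it expresses a fusion-based notion of coherent justification.

**Definition 2.1.** An *RM frame* is $\langle X,\le,N,R,{}^*\rangle$, where $\le$ is a pre-order on $X\neq\emptyset$, $N$ is an up-set, ${}^*$ is an antitone involution, and $R\subseteq X^3$ is downward closed in its first two arguments and upward closed in the third. We require that $Rxyz$ and $x\in N$ imply $y\le z$, and that every $y$ has some $x\in N$ with $Rxyy$. For $P,Q\subseteq X$ put
$$P\circ Q=\{z\mid \exists x\in P\,\exists y\in Q: Rxyz\},\qquad P\to Q=\{x\mid \{x\}\circ P\subseteq Q\}.$$

We use the following frame conditions.

- (Ctr) If $Rxyz$, then $Rxz^*y^*$.
- (Pre) If $Rxyu$ and $Ruzw$, then $Ryzv$ and $Rxvw$ for some $v$.
- (Pre′) If $Ryzv$ and $Rxvw$, then $Rxyu$ and $Ruzw$ for some $u$.
- (Suf) If $Rxyu$ and $Ruzw$, then $Rxzv$ and $Ryvw$ for some $v$.

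The logic of all RM frames is $\mathsf B$. The $\mathsf{DW}$-frames are those with (Ctr), and the $\mathsf{TW}$-frames also satisfy (Pre) and (Suf). An $\mathsf R$-frame is a $\mathsf{TW}$-frame in which $Rxxx$ always holds and $Rxyz$ implies $Ryxz$. The frame classes for $\mathsf T$, $\mathsf E$ and $\mathsf{RW}$ lie between the last two [19]. A frame is *associative* if it satisfies (Pre) and (Pre′).

**Definition 2.2.** A *quantale* is a complete lattice with a product that distributes over arbitrary joins in each argument. To accommodate $\mathsf B$, we assume neither associativity nor a unit. An *evidence quantale* on an RM frame is a family $\mathcal Q$ of up-sets closed under arbitrary unions and under $\circ$. The frame together with $\mathcal Q$ is an *evidence space*. The *interior* of $P\subseteq X$ is $\mathit{Int}(P)=\bigcup\{U\in\mathcal Q\mid U\subseteq P\}$.

**Example 2.3.** Sedlár [20] considers the ordered reals with $Rxyz$ iff $x+y\le z$, and with open sets $\emptyset$, $\mathbb R$ and $[n,\infty)$ for $n\in\mathbb Z$. This is an evidence space, because $[m,\infty)\circ[n,\infty)=[m+n,\infty)$.

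**Example 2.4** ([14, 22]). Let $\mathbb F$ be a field with at least three elements. For $x\in\mathbb F^d$ let $[x]=\{\alpha x\mid\alpha\ne0\}$. The *projective frame* $\mathbf P^d(\mathbb F)$ has domain $\mathbb F^d$ and
$$x\le y\iff y\in[x],\qquad N=\{0\},\qquad Rxyz\iff z\in[x]+[y],\qquad x^*=x.$$
Its up-sets are the sets closed under non-zero scalars, and their fusion is the sum $P+Q$. It is an associative $\mathsf R$-frame. In particular, $Rxxx$ holds because $x=\alpha x+(1-\alpha)x$ for $\alpha\notin\{0,1\}$. The rational projective line is $\mathbf P^2(\mathbb Q)$.

**Definition 2.5.** Formulas are built from variables using $\neg,\land,\lor,\to,\Box,\mathrm A$, and $\bot$ abbreviates $\mathrm Ap\land\neg\mathrm Ap$. A *model* is an evidence space with an up-set $\llbracket p\rrbracket$ for each variable $p$. We interpret $\land,\lor,\to,\Box$ by $\cap,\cup,\to,\mathit{Int}$, and put $\llbracket\neg\varphi\rrbracket=\{x\mid x^*\notin\llbracket\varphi\rrbracket\}$. The set $\llbracket\mathrm A\varphi\rrbracket$ is $X$ if $\llbracket\varphi\rrbracket=X$, and $\emptyset$ otherwise. A formula $\varphi$ is *valid* in the model if $N\subseteq\llbracket\varphi\rrbracket$.

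As usual, $\varphi\to\psi$ is valid in a model iff $\llbracket\varphi\rrbracket\subseteq\llbracket\psi\rrbracket$.

In TEL, evidence is coherent if its combination with any non-empty evidence is non-empty. Accordingly, we call $U\in\mathcal Q$ *coherent* if $V\circ U\ne\emptyset$ for all non-empty $V\in\mathcal Q$. The topological version of this notion needs an extra connective in relevant logic [20]. The quantale version does not.

**Proposition 2.6.** *The formula $\mathrm A\neg\Box(\Box\varphi\to\bot)$ holds at a point iff some coherent $U\in\mathcal Q$ is contained in $\llbracket\varphi\rrbracket$.*

*Proof.* We have $V\circ U=\emptyset$ iff $V\subseteq U\to\emptyset$. So $U$ is coherent iff $\mathit{Int}(U\to\emptyset)=\emptyset$. As ${}^*$ is a bijection, $\mathrm A\neg\psi$ says that $\llbracket\psi\rrbracket=\emptyset$. The formula therefore says that $\mathit{Int}\llbracket\varphi\rrbracket$ is coherent. This suffices, since coherence passes to larger members of $\mathcal Q$. ∎

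## 3 Axiomatisation of Quantale TEL

A *global literal* is a formula $\mathrm A\varphi$ or $\neg\mathrm A\varphi$. We let $\gamma$ range over global literals and write $\bar\gamma$ for the opposite literal. Sedlár's system $B_{\mathrm A}$ [20, Section 6] extends the usual Hilbert system for $\mathsf B$ with the rule $\varphi\to\psi\Longrightarrow\mathrm A\varphi\to\mathrm A\psi$ and the schemes
$$\mathrm A\varphi\to\varphi,\quad \gamma\to\mathrm A\gamma,\quad(\mathrm A\varphi\land\mathrm A\psi)\to\mathrm A(\varphi\land\psi),\quad\mathrm A(\varphi\to\psi)\to(\mathrm A\varphi\to\mathrm A\psi),$$
$$(\gamma\land\bar\gamma)\to\psi,\qquad\psi\to(\gamma\lor\bar\gamma),\qquad\gamma\to(\bar\gamma\to\psi),\qquad\gamma\to(\psi\to\gamma).$$

**Definition 3.1.** The system $BQ_{\mathrm A}$ extends $B_{\mathrm A}$ with:

- (Q1) $\Box\varphi\to\varphi$;
- (Q2) $\Box\varphi\to\Box\Box\varphi$;
- (Q3) $\Box(\varphi\to\psi)\to(\Box\varphi\to\Box\psi)$;
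- (Q4) $(\Box\varphi\land\gamma)\to\Box(\varphi\land\gamma)$;
- (Q5) $\varphi\to\psi\Longrightarrow\Box\varphi\to\Box\psi$.

**Lemma 3.2.** *Every theorem of $BQ_{\mathrm A}$ is valid in all evidence spaces.*

*Proof.* For $B_{\mathrm A}$ see [20]. (Q1), (Q2) and (Q5) follow from the definition of $\mathit{Int}$. For (Q3), the set $\mathit{Int}(P\to Q)\circ\mathit{Int}(P)$ belongs to $\mathcal Q$ and is contained in $Q$, hence in $\mathit{Int}(Q)$. (Q4) holds because $\llbracket\gamma\rrbracket\in\{\emptyset,X\}$. ∎

A *theory* is a set of formulas closed under conjunction and $BQ_{\mathrm A}$-provable implication. It is *prime* if it contains a disjunct of each of its disjunctions, *regular* if it contains all theorems, and *non-trivial* if it omits some formula. For theories $\Gamma,\Delta$, the set
$$\Gamma\cdot\Delta=\{\psi\mid\varphi\to\psi\in\Gamma\text{ for some }\varphi\in\Delta\}$$
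is again a theory.

Fix a regular non-trivial prime theory $w$, and let $G$ be the set of global literals in $w$. Let $X^w$ be the set of non-trivial prime theories that include $G$, and put $|\varphi|=\{x\in X^w\mid\varphi\in x\}$. We quote the following facts from [20, Section 6 and Appendix]. Their proofs use only the axioms and rules of $B_{\mathrm A}$.

**Lemma 3.3** (Sedlár).

1. *If no conjunction from $\Delta$ provably implies a disjunction from $\nabla$, then some prime theory includes $\Delta$ and is disjoint from $\nabla$.*
2. *Order $X^w$ by inclusion, let $N$ consist of its regular members, let $Rxyz$ mean $x\cdot y\subseteq z$, and put $x^*=\{\varphi\mid\neg\varphi\notin x\}$. This is an RM frame, and $w\in N$.*
3. *The map $\varphi\mapsto|\varphi|$ satisfies the semantic clauses for $\neg,\land,\lor,\to,\mathrm A$ on this frame.*

**Lemma 3.4.** *If theories $\Gamma,\Delta$ include $G$ and $\Gamma\cdot\Delta\subseteq z\in X^w$, then there are $x,y\in X^w$ with $\Gamma\subseteq x$, $\Delta\subseteq y$ and $Rxyz$.*

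*Proof.* See Appendix A.1. ∎

The sets $|\Box\varphi|$ need not be closed under fusion, so we generate evidence from theories. Call a theory $\Gamma$ *open* if $G\subseteq\Gamma$ and $\varphi\in\Gamma$ implies $\Box\varphi\in\Gamma$. Put $|\Gamma|=\{x\in X^w\mid\Gamma\subseteq x\}$, and let $\mathcal Q^w$ consist of all unions of sets $|\Gamma|$ with $\Gamma$ open.

**Lemma 3.5.** *$\mathcal Q^w$ is an evidence quantale.*

*Proof.* Let $\Gamma,\Delta$ be open. Lemma 3.4 gives $|\Gamma\cdot\Delta|\subseteq|\Gamma|\circ|\Delta|$, and the reverse inclusion is immediate. Since fusion distributes over unions, it remains to show that $\Gamma\cdot\Delta$ is open. It includes $G$ by the scheme $\gamma\to(\psi\to\gamma)$. Suppose $\varphi\to\psi\in\Gamma$ and $\varphi\in\Delta$. Then $\Box(\varphi\to\psi)\in\Gamma$ and $\Box\varphi\in\Delta$, so $\Box\psi\in\Gamma\cdot\Delta$ by (Q3). ∎

**Lemma 3.6.** *$|\Box\varphi|=\mathit{Int}|\varphi|$.*

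*Proof.* Let $\Gamma$ be the theory generated by $G\cup\{\Box\varphi\}$. Each $\psi\in\Gamma$ is provably implied by some $\alpha=\Box\varphi\land\gamma_1\land\dots\land\gamma_n$ with $\gamma_i\in G$. By (Q2) and (Q4), $\alpha\to\Box\alpha$ is provable, so $\Box\psi\in\Gamma$ by (Q5). Thus $\Gamma$ is open and $|\Box\varphi|=|\Gamma|\in\mathcal Q^w$. By (Q1), $|\Box\varphi|\subseteq\mathit{Int}|\varphi|$.

Conversely, let $\Delta$ be open with $|\Delta|\subseteq|\varphi|$. By Lemma 3.3(1), $\varphi\in\Delta$. Hence $\Box\varphi\in\Delta$ and $|\Delta|\subseteq|\Box\varphi|$. ∎

**Theorem 3.7.** *A formula is valid in all evidence spaces iff it is a theorem of $BQ_{\mathrm A}$.*

*Proof.* One direction is Lemma 3.2. If $\varphi$ is not a theorem, Lemma 3.3(1) gives a regular prime theory $w$ that omits it. Put $\llbracket p\rrbracket=|p|$ in the evidence space just constructed. By Lemmas 3.3 and 3.6, $\llbracket\psi\rrbracket=|\psi|$ for all $\psi$. So $\varphi$ fails at $w\in N$. ∎

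## 4 Undecidability of Quantale TEL

We reduce from the undecidable problem of whether a finite set $\Theta$ of Wang tiles tiles $\mathbb N^2$ [4]. The tiling is forced row by row, as is common for products of modal logics [8]. Here the colours along a row are stored in a single fused piece of evidence. We begin with a way of building frames.

**Lemma 4.1.** *Let $R_0$ be a ternary relation on a set $Y$. There is a discretely ordered $\mathsf{DW}$-frame with $Y\subseteq X$ in which, for $x,y\in Y$, we have $Rxyz$ iff $R_0xyz$.*

*Proof.* Let $X=Y\cup Y^*\cup\{e\}$, where $Y^*$ is a disjoint copy of $Y$. Let ${}^*$ swap the copies and fix $e$, and put $N=\{e\}$. Let $R$ consist of $(x,y,z)$ and $(x,z^*,y^*)$ whenever $R_0xyz$, together with $(e,y,y)$ for all $y\in X$. ∎

Write $\tau_N,\tau_E,\tau_S,\tau_W$ for the colours of a tile $\tau$. Take variables $p_{\tau,k}$ and $r_k$ for $\tau\in\Theta$ and $k\in\{0,1\}$, and put
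$$\lambda_k=\bigvee_\tau p_{\tau,k},\qquad\mu_k=\lambda_0\lor\lambda_1\lor r_k,\qquad\varepsilon_{\tau,k}=\lambda_k\lor r_k\lor\bigvee_{\sigma_S=\tau_N}p_{\sigma,1-k}.$$
We write $\varphi\sqsubseteq\psi$ for the condition $\llbracket\varphi\rrbracket\subseteq\llbracket\psi\rrbracket$.

**Definition 4.2.** A *$\Theta$-model* is a model in which $\llbracket\lambda_0\rrbracket\ne\emptyset$ and:

- (T1) $q\land q'\sqsubseteq\bot$ for any two distinct variables $q,q'$ among the $p_{\tau,k}$ and $r_k$;
- (T2) $\lambda_0\land(\lambda_0\to\bot)\sqsubseteq\bot$;
- (T3) $p_{\sigma,j}\sqsubseteq p_{\tau,k}\to p_{\tau,k}$ if $j=k$ and $\sigma_E=\tau_W$, and $p_{\sigma,j}\sqsubseteq p_{\tau,k}\to\bot$ otherwise;
- (T4) $r_k\sqsubseteq\mu_k\to r_k$ and $\mu_k\sqsubseteq r_k\to r_k$;
- (T5) $p_{\tau,k}\sqsubseteq\Box\varepsilon_{\tau,k}$;
- (T6) $\lambda_k\land\Box(\lambda_k\lor r_k)\sqsubseteq\bot$.

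**Lemma 4.3.** *If there is a $\Theta$-model, then $\Theta$ tiles $\mathbb N^2$.*

*Proof.* A *run* consists of points $y_0,\dots,y_n$ and $x_0,\dots,x_n$ with $x_0=y_0$ and $Rx_{i-1}y_ix_i$ for $i\ge1$. It is a *$k$-row* if every $y_i$ satisfies $\lambda_k$. By (T3) and induction, a run in which every $y_i$ satisfies $\lambda_0\lor\lambda_1$ is a $k$-row for some $k$. Moreover, $x_i$ then satisfies the same variable $p_{\tau_i,k}$ as $y_i$, and the tiles $\tau_0,\dots,\tau_n$ match horizontally. By (T2), there are $0$-rows of every length.

Take a $k$-row with tiles $\tau_0,\dots,\tau_n$, and put
$$U_i=\llbracket\Box\varepsilon_{\tau_i,k}\rrbracket,\qquad U=(\cdots(U_0\circ U_1)\circ\cdots)\circ U_n.$$
Then $U\in\mathcal Q$, and $x_n\in U$ by (T5). By (T6), $U\not\subseteq\llbracket\lambda_k\lor r_k\rrbracket$. So there is a run with $y'_i\in U_i$ whose last point $x'_n$ satisfies neither $\lambda_k$ nor $r_k$.

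All $y_i'$ satisfy $\mu_k$, and hence so do all $x'_i$, by (T3) and (T4). If some $y_i'$ satisfied $r_k$, then so would $x_n'$, by (T4). The new run is therefore a row, and it must be a $(1-k)$-row. By (T1) and the definition of $\varepsilon_{\tau_i,k}$, its tiles fit on top of $\tau_0,\dots,\tau_n$. Repeating this step tiles squares of every size, and König's lemma gives a tiling of $\mathbb N^2$. ∎

**Lemma 4.4.** *If $\Theta$ tiles $\mathbb N^2$, then there is a $\Theta$-model on a discretely ordered $\mathsf{DW}$-frame.*

*Proof.* Let $Y=\mathbb N^2\cup\{\omega_0,\omega_1\}$, and read the indices of $\omega$ modulo $2$. Let $R_0$ consist of all triples $((i,j),(i+1,j),(i+1,j))$, and all triples $(\omega_k,y,\omega_k)$ and $(y,\omega_k,\omega_k)$ with $y\in Y$. Apply Lemma 4.1. Let $\mathcal Q$ consist of the sets $U\subseteq Y$ such that
$$(i,j)\in U\quad\text{implies}\quad(i,j+1)\in U\ \text{ or }\ \omega_{j+1}\in U.$$

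This family is closed under unions. Suppose $U,V\in\mathcal Q$. A grid point of $U\circ V$ has the form $(i+1,j)$ with $(i,j)\in U$ and $(i+1,j)\in V$. If $\omega_{j+1}\in U\cup V$, then $\omega_{j+1}\in U\circ V$. Otherwise $(i,j+1)\in U$ and $(i+1,j+1)\in V$, so $(i+1,j+1)\in U\circ V$. Thus $U\circ V\in\mathcal Q$.

Let $r_k$ hold at $\omega_k$ only. Let $p_{\tau,k}$ hold at those $(i,j)$ that carry $\tau$ and have $j\equiv k\pmod 2$. Then (T1)–(T4) are immediate. The set $\{(i,j),(i,j+1),\omega_j\}\in\mathcal Q$ witnesses (T5) at $(i,j)$, and the definition of $\mathcal Q$ gives (T6). ∎

**Theorem 4.5.** *Let $\mathcal K$ be a class of RM frames containing all $\mathsf{DW}$-frames. Validity in the evidence spaces over $\mathcal K$ is undecidable. In particular, $BQ_{\mathrm A}$ is undecidable and lacks the finite model property.*

*Proof.* For each condition $\varphi\sqsubseteq\psi$ in Definition 4.2, take a fresh variable $q$ and form $\mathrm A(\neg\varphi\lor q)\land\mathrm A(\neg q\lor\psi)$. This formula says that $\llbracket\varphi\rrbracket^*\subseteq\llbracket q\rrbracket$ and $\llbracket q\rrbracket^*\subseteq\llbracket\psi\rrbracket$, so it implies $\varphi\sqsubseteq\psi$. Conversely, if $\varphi\sqsubseteq\psi$ and the order is discrete, we can satisfy it by putting $\llbracket q\rrbracket=\llbracket\varphi\rrbracket^*$.

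Let $\theta$ be the conjunction of these formulas and $\neg\mathrm A\neg\lambda_0$. Its value is always $\emptyset$ or $X$. By Lemmas 4.3 and 4.4, $\neg\theta$ is valid over $\mathcal K$ iff $\Theta$ does not tile $\mathbb N^2$. Finally, Theorem 3.7 and the finite model property would together imply decidability. ∎

## 5 The logic of evidence

We now let variables range over evidence only. For topologies this restriction yields intuitionistic logic [21]. We show that its quantale counterpart has no finite axiomatisation.

Every quantale has bounds $0,\top$, meets, and a residual $a\Rightarrow b=\bigvee\{c\mid c\cdot a\le b\}$. In an evidence quantale, $U\land V=\mathit{Int}(U\cap V)$ and $U\Rightarrow V=\mathit{Int}(U\to V)$.

**Definition 5.1.** The *logic of evidence* $\mathrm{Ev}(\mathcal K)$ is the set of inequalities, in the signature $\lor,\land,\cdot,\Rightarrow,0,\top$, that hold in all evidence quantales on frames in $\mathcal K$.

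Fix $r\ge1$ and put $W=\{1,\dots,2r+1\}$. For terms $s_i$ with $i\in W$, let
$$\operatorname{maj}_i(s_i)=\bigwedge_{I\subseteq W,\ |I|=r+1}\ \bigvee_{i\in I}s_i.$$
The *majority law* $(\mathrm M_r)$ is the inequality
$$\operatorname{maj}_i(p_i\Rightarrow q)\ \le\ \operatorname{maj}_i(p_i)\Rightarrow q.$$

**Lemma 5.2.** *Every evidence quantale satisfies $(\mathrm M_r)$.*

*Proof.* A point of $\operatorname{maj}_i(U_i)$ lies in the union of any $r+1$ of the sets $U_i$, so it misses at most $r$ of them. Suppose $Rxyz$, $x\in\operatorname{maj}_i(U_i\Rightarrow V)$ and $y\in\operatorname{maj}_i(U_i)$. As $|W|>2r$, there is an $i$ with $x\in U_i\Rightarrow V$ and $y\in U_i$. Hence $z\in V$. ∎

Next we build a quantale that refutes $(\mathrm M_r)$ although its subalgebras with few generators embed in evidence quantales.

**Definition 5.3.** Let $D=\{I\subseteq W\mid |I|\le r\}\cup\{W\}$, ordered by inclusion. Meet in $D$ is intersection. Join is the union if this has at most $r$ elements, and $W$ otherwise. Let $L=D\times D$. It has top $u=(W,W)$ and atoms $a_i=(\{i\},\emptyset)$ and $b_i=(\emptyset,\{i\})$.

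For $S\subseteq W$, call $x,y\in L$ *$S$-orthogonal* if $\{x,y\}=\{a_i,b_i\}$ for some $i\in S$. The quantale $Q_S$ has the lattice $\{0,1\}\times L$. We write its elements as $x$ and $1\lor x$ with $x\in L$, so $\top=1\lor u$. For $x,y\in L$ put
$$x\cdot y=\begin{cases}0&\text{if }x=0\text{ or }y=0,\\ u&\text{if }x,y\text{ are }S\text{-orthogonal},\\ \top&\text{otherwise.}\end{cases}$$
Extend the product by distributing over joins with $1$ as a unit.

For non-zero $x\in L$, the set $\{y\in L\mid x\cdot y\le u\}$ consists of $0$ and at most one atom. Hence the product does distribute over joins. It is commutative and *square-increasing*, that is, $x\le x\cdot x$. It is also associative, because any product of three non-zero elements of $L$ is $\top$.

**Lemma 5.4.** *$Q_W$ refutes $(\mathrm M_r)$.*

*Proof.* Put $p_i=a_i$ and $q=u$. Then $\operatorname{maj}_i(a_i)=(W,\emptyset)$. Since $b_i\le a_i\Rightarrow u$, we have $\operatorname{maj}_i(a_i\Rightarrow u)\ge(\emptyset,W)$. But $(\emptyset,W)\cdot(W,\emptyset)=\top\not\le u$. ∎

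**Lemma 5.5.** *If $|S|\le r$ and $d\ge2$, then $Q_S$ is isomorphic to an evidence quantale on $\mathbf P^d(\mathbb Q)$.*

*Proof.* We work in a subspace $\mathbb Q^2$. Let $C=\{(I,J)\in L\setminus\{u\}\mid S\subseteq I\cup J\}$. Colour the lines through the origin with elements of $C$, using each colour at least three times. For $x\in L$, let $\rho(x)$ be the set of non-zero vectors whose line has a colour $c$ with $x\not\le c$. Put $\rho(1\lor x)=\rho(x)\cup\{0\}$.

The map $\rho$ sends joins to unions, and $\rho(u)=\mathbb Q^2\setminus\{0\}$. It is injective: if $I\not\subseteq I'$, then the colour $(I',W)$ occurs in $\rho(I,J)$ but not in $\rho(I',J')$, and the second coordinate is symmetric.

As $\rho(1)=\{0\}$ is a unit, it remains to check products of non-zero $x,y\in L$. Both $\rho(x)$ and $\rho(y)$ meet at least three lines. Given a vector $z\ne0$, choose two distinct lines, one for each set, neither containing $z$. Then $z$ is a sum of non-zero vectors on them. So $\rho(x)+\rho(y)\supseteq\rho(u)$. The sum contains $0$ iff $\rho(x)\cap\rho(y)\ne\emptyset$. We must show that this happens iff $x,y$ are not $S$-orthogonal.

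For $i\in S$, the definition of $C$ gives $\rho(a_i)\cap\rho(b_i)=\emptyset$. Suppose $x,y$ are not $S$-orthogonal. Both are joins of atoms, and each atom is orthogonal to at most one atom. So there is a non-orthogonal pair of atoms below $x$ and $y$. The pair $a_i,a_j$ shares the colour $(\emptyset,W)$, and the pair $b_i,b_j$ shares $(W,\emptyset)$. For a pair $a_i,b_j$ we have $i\ne j$ or $i\notin S$. Then $(S\setminus\{i\},S\setminus\{j\})$ belongs to $C$ and is a shared colour. ∎

**Lemma 5.6.** *Any $k$ elements of $Q_W$ lie in a common subalgebra of $Q_W$ and $Q_S$, for some $S$ with $|S|\le4^k$.*

*Proof.* The elements involve at most $2k$ subsets of $W$. These generate a Boolean algebra $\mathcal B$ with at most $4^k$ atoms. Let $S=\{i\mid\{i\}\in\mathcal B\}$. Let $E$ consist of all $x$ and $1\lor x$ such that both coordinates of $x\in L$ lie in $\mathcal B$. Then $E$ is a sublattice containing $0,1,u,\top$.

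If $a_i$ or $b_i$ is in $E$, then $i\in S$ and both are in $E$. Thus an element of $E\cap L$ has the same orthogonal partner, if any, in $Q_S$ and $Q_W$, and this partner lies in $E$. So the two products agree on $E$ and take values in $E$.

For non-zero $x\in L$ we have $x\Rightarrow z=\epsilon\lor y$, where $\epsilon=1$ if $x\le z$ and $\epsilon=0$ otherwise, and
$$y=\begin{cases}u&\text{if }z=\top,\\ \text{the partner of }x&\text{if }z=u\text{ and }x\text{ has a partner},\\ 0&\text{otherwise.}\end{cases}$$
Also $0\Rightarrow z=\top$ and $(1\lor x)\Rightarrow z=z\land(x\Rightarrow z)$ for all $x\in L$. Hence the two residuals agree on $E$ and take values in $E$. ∎

The next theorem is stated for universal sentences, so that it covers inference rules as well as axioms.

**Theorem 5.7.** *Let $\mathcal K$ be a class of RM frames containing $\mathbf P^d(\mathbb Q)$ for some $d\ge2$. Let $\Phi$ be a set of universal sentences, each with at most $k$ variables, that hold in all evidence quantales over $\mathcal K$. Then some member of $\mathrm{Ev}(\mathcal K)$ does not follow from $\Phi$. In particular, $\mathrm{Ev}(\mathcal K)$ is not finitely axiomatisable.*

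*Proof.* Take $r=4^k$. By Lemmas 5.5 and 5.6, every $k$-generated subalgebra of $Q_W$ embeds in an evidence quantale over $\mathcal K$. So $Q_W$ satisfies $\Phi$. By Lemmas 5.2 and 5.4, it refutes $(\mathrm M_r)\in\mathrm{Ev}(\mathcal K)$. ∎

The theorem applies to every class containing the $\mathsf R$-frames, and hence to all seven logics named in the abstract.

## 6 Representation of quantales

We have seen that some finite quantales are not quantales of evidence. In this section, we ask whether one can tell which are.

**Definition 6.1.** A quantale is *representable over $\mathcal K$* if it is isomorphic to an evidence quantale on a frame in $\mathcal K$.

For the weakest logics there is a simple criterion. In a quantale $Q$, write $R_Q\,mnc$ if $a\cdot b\not\le c$ for all $a\not\le m$ and $b\not\le n$.

**Proposition 6.2.** *The following are equivalent.*

1. *$Q$ is representable over RM frames.*
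2. *$Q$ is representable over $\mathsf{DW}$-frames.*
3. *Whenever $a\cdot b\not\le c$, there are $m,n$ with $a\not\le m$, $b\not\le n$ and $R_Q\,mnc$.*

*For finite $Q$ given by its tables, these conditions are decidable in polynomial time.*

*Proof.* Clearly (2) implies (1). Let $\rho$ be a representation. For a point $x$, put $m_x=\bigvee\{a\mid x\notin\rho(a)\}$. Then $x\in\rho(a)$ iff $a\not\le m_x$. If $a\cdot b\not\le c$, choose $x\in\rho(a)$, $y\in\rho(b)$ and $z\notin\rho(c)$ with $Rxyz$. Then $m_x,m_y$ witness (3).

Assume (3), and apply Lemma 4.1 to $R_Q$. The map $\rho(a)=\{m\mid a\not\le m\}$ is injective and sends joins to unions. The definition of $R_Q$ gives $\rho(a)\circ\rho(b)\subseteq\rho(a\cdot b)$, and (3) gives the reverse inclusion. Finally, (3) is a fixed first-order sentence. ∎

For stronger logics we encode computations, in the following form.

**Definition 6.3.** An *array machine* $M$ consists of a finite alphabet $\Sigma$, a symbol $\#\in\Sigma$, a map $\delta:\Sigma^2\to\Sigma$ and sets $H_{\rm no}\subseteq H\subseteq\Sigma\setminus\{\#\}$. Its array is given by
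$$c(i,0)=c(0,j)=\#,\qquad c(i+1,j+1)=\delta\big(c(i,j+1),c(i+1,j)\big).$$
It *accepts* if finitely many cells have symbols in $H$ and none has a symbol in $H_{\rm no}$. It *rejects* if some path from $(1,1)$, each step of which increases one coordinate by $1$, has all its symbols in $H$ and its last symbol in $H_{\rm no}$.

**Lemma 6.4.** *No decidable set contains all accepting array machines and no rejecting ones.*

*Proof.* See Appendix A.2. ∎

We describe the array by inequalities that use only join and product. Rows and columns will have *phases* $\kappa,\lambda\in\{0,1,2,3\}$, with successor relation $0\rhd1$, $1\rhd2$, $2\rhd1$ and $2\rhd3$. Phase $3$ marks the end of the grid. A *label* is a triple $\ell=(s,\kappa,\lambda)$ with $s\in\Sigma$. It is *bad* if $s\in H_{\rm no}$, or if $s\in H$ and $3\in\{\kappa,\lambda\}$.

The variables $a_\kappa$ and $b_\kappa$ stand for the columns and rows of phase $\kappa$, and $\bar a_\kappa,\bar b_\kappa$ for their complements. The variables $h_\kappa,v_\kappa$, for $\kappa\ne3$, stand for horizontal and vertical steps. The variables $n_\ell$, $n^h_\ell$ and $n^v_\ell$ say that $\ell$ is *not* the label here, to the left, and below, respectively. Working with complements turns the intersections we need into unions. There are three further variables, $t$, $o$ and $f$.

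**Definition 6.5.** The system $\mathcal I_M$ consists of the following inequalities.

- (I1) Every variable is $\le t$. Also $t\cdot t\le t$, $f\cdot o\le f$, $o\le a_0$ and $o\le b_0$.
- (I2) $t\le g\lor\bar g$, $\ g\cdot\bar g\le f$ and $\bar g\cdot g\le f$, where $g$ is any $a_\kappa$ or $b_\kappa$.
- (I3) $a_\kappa\le h_\kappa\cdot\bigvee_{\kappa\rhd\kappa'}a_{\kappa'}$ and $b_\kappa\le\big(\bigvee_{\kappa\rhd\kappa'}b_{\kappa'}\big)\cdot v_\kappa$, for $\kappa\ne3$.
- (I4) $a_\kappa\cdot v_\lambda\le a_\kappa$, $\ \bar a_0\cdot v_\lambda\le\bar a_0$ and $h_\lambda\cdot\bar b_0\le\bar b_0$, for $\lambda\ne3$.
- (I5) For $\ell=(s,\kappa,\lambda)$: $\ h_\kappa\cdot n^h_\ell\le n_\ell$ if $\kappa\ne3$, and $n^v_\ell\cdot v_\lambda\le n_\ell$ if $\lambda\ne3$.
- (I6) $n_{(\#,\kappa,\lambda)}\le\bar a_\kappa\lor\bar b_\lambda$ if $\kappa=0$ or $\lambda=0$.
- (I7) $n_{(\delta(s,s'),\kappa',\lambda')}\le n^h_{(s,\kappa,\lambda')}\lor n^v_{(s',\kappa',\lambda)}$, for $\kappa,\lambda\ne3$.
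- (I8) $t\le n_\ell$ for every bad $\ell$.

A *solution* is an assignment that satisfies these inequalities and has $o\cdot o\not\le f$.

**Lemma 6.6.** *Let $R\subseteq X^3$ satisfy (Pre) and one of (Suf), (Pre′). If $M$ rejects, then $\mathcal I_M$ has no solution in $\langle\mathcal P(X),\cup,\circ\rangle$.*

*Proof.* Suppose there is a solution, and let the rejecting path end at $(i_*,j_*)$. Call a point $z$ *tested* if $Rzyw$ or $Ryzw$ for some $y\in t$ and $w\notin f$. By (I2), a tested point cannot lie in both $g$ and $\bar g$. Indeed, $y$ lies in one of these sets, which would force $w\in f$.

*The first column.* Choose $z_{00},e\in o$ and $w\notin f$ with $Rz_{00}ew$. Then $z_{00}$ is tested. By (I1), it lies in $a_0\cap b_0$ and outside $f$. Put $\lambda_0=0$. By (I3) we successively find
$$\lambda_j\rhd\lambda_{j+1},\qquad z_{0,j+1}\in b_{\lambda_{j+1}},\qquad\eta_j\in v_{\lambda_j},\qquad Rz_{0,j+1}\eta_jz_{0j}.$$
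We stop at the first $k$ with $k=j_*$ or $\lambda_k=3$.

Each $z_{0j}$ has some $y\in t$ with $Rz_{0j}yw$. For the induction step, (Pre) gives $y'$ with $R\eta_jyy'$ and $Rz_{0,j+1}y'w$, and $y'\in t$ by (I1). So $z_{0j}$ is tested, and $z_{0j}\notin\bar b_{\lambda_j}$. Since $z_{00}\notin\bar a_0$, (I4) gives $z_{0j}\notin\bar a_0$ for all $j\le k$. In particular, $z_{0k}\in a_0$.

*The grid.* Put $\kappa_0=0$. By (I3) we successively find
$$\kappa_i\rhd\kappa_{i+1},\qquad z_{i+1,k}\in a_{\kappa_{i+1}},\qquad\theta_i\in h_{\kappa_i},\qquad R\theta_iz_{i+1,k}z_{ik}.$$
We stop at the first $l$ with $l=i_*$ or $\kappa_l=3$. Note that $k,l\ge1$.

Now fill in the columns from left to right, each from the top down. Given $R\theta_iz_{i+1,j+1}z_{i,j+1}$ and $Rz_{i,j+1}\eta_jz_{ij}$, condition (Pre) supplies $z_{i+1,j}$ with
$$Rz_{i+1,j+1}\eta_jz_{i+1,j}\qquad\text{and}\qquad R\theta_iz_{i+1,j}z_{ij}.$$
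By (I4), $z_{ij}\in a_{\kappa_i}\subseteq t$ for all $i\le l$ and $j\le k$.

*The bottom row.* Every $z_{i0}$ is tested.

- Under (Suf), we show by induction that $Rz_{i0}yw$ for some $y\in t$. From $R\theta_iz_{i+1,0}z_{i0}$ and $Rz_{i0}yw$ we get $y'$ with $R\theta_iyy'$ and $Rz_{i+1,0}y'w$.
- Under (Pre′), we show for $i\ge1$ that $Ryz_{i0}z_{00}$ for some $y\in t$. For $i=1$ take $y=\theta_0$. From $R\theta_iz_{i+1,0}z_{i0}$ and $Ryz_{i0}z_{00}$ we get $y'$ with $Ry\theta_iy'$ and $Ry'z_{i+1,0}z_{00}$.

In both cases $y'\in t$ by (I1). It follows that $z_{i0}\notin\bar a_{\kappa_i}$. Since $z_{00}\notin\bar b_0$, (I4) also gives $z_{i0}\notin\bar b_0$.

*The computation.* Put $\ell_{ij}=(c(i,j),\kappa_i,\lambda_j)$. We claim that $z_{ij}\notin n_{\ell_{ij}}$. If $i=0$ or $j=0$, this follows from (I6) and what we have just proved. Suppose it holds at $(i,j+1)$ and $(i+1,j)$. By (I5), $z_{i+1,j+1}$ lies outside both $n^h_{\ell_{i,j+1}}$ and $n^v_{\ell_{i+1,j}}$. So the claim holds at $(i+1,j+1)$ by (I7).

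By (I8), no $\ell_{ij}$ is bad. Let $(i,j)$ be the last cell of the rejecting path inside the grid. If the path ends there, then $c(i,j)\in H_{\rm no}$. Otherwise $i=l<i_*$ or $j=k<j_*$, so $\kappa_i=3$ or $\lambda_j=3$, while $c(i,j)\in H$. In either case $\ell_{ij}$ is bad, a contradiction. ∎

**Lemma 6.7.** *If $M$ accepts, then $\mathcal I_M$ has a solution in the up-sets of $\mathbf P^6(\mathbb F)$ with $o=\{0\}$, for $\mathbb F=\mathbb Q$ and for $\mathbb F=\mathbb F_p$ with $p$ sufficiently large.*

*Proof.* Choose an odd $m\ge3$ exceeding both coordinates of every cell with a symbol in $H$, and let $p>m$. Put $\kappa_0=0$ and $\kappa_m=3$. For $0<i<m$, let $\kappa_i$ be $1$ if $i$ is odd and $2$ if $i$ is even. Then $\kappa_i\rhd\kappa_{i+1}$. None of the labels $\ell_{ij}=(c(i,j),\kappa_i,\kappa_j)$ with $i,j\le m$ is bad.

In $\mathbb F^3$ put $x_0=0$ and $x_i=(1,i,i\bmod2)$ for $1\le i\le m$. Put $u_0=x_1$, $u_1=(0,1,-1)$ and $u_2=(0,1,1)$. Then $x_{i+1}=x_i+u_{\kappa_i}$ for $i<m$. Moreover, for $i<m$ and $i'\le m$,
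$$([x_i]+[u_{\kappa_i}])\cap[x_{i'}]\ne\emptyset\quad\text{implies}\quad i'=i+1.\tag{1}$$
For $i=0$ this is clear. For $i>0$, the first coordinate shows that $i'>0$ and $x_{i'}=x_i+\alpha u_{\kappa_i}$ for some $\alpha\ne0$. The third coordinate then gives $\alpha=1$, and the second gives $i'=i+1$.

Identify $X=\mathbb F^6$ with $\mathbb F^3\times\mathbb F^3$. Let
$$P_\kappa=\bigcup_{\kappa_i=\kappa}[x_i],\qquad C_\ell=\bigcup_{\ell_{ij}=\ell}[x_i]\times[x_j].$$
Put $t=X$, $o=\{0\}$, $f=X\setminus\{0\}$ and
$$a_\kappa=P_\kappa\times\mathbb F^3,\qquad b_\kappa=\mathbb F^3\times P_\kappa,\qquad h_\kappa=[u_\kappa]\times\{0\},\qquad v_\kappa=\{0\}\times[u_\kappa].$$
Let $\bar a_\kappa,\bar b_\kappa$ be the complements of $a_\kappa,b_\kappa$. For $\ell=(s,\kappa,\lambda)$ put
$$n_\ell=X\setminus C_\ell,\qquad n^h_\ell=X\setminus(C_\ell+h_\kappa),\qquad n^v_\ell=X\setminus(C_\ell+v_\lambda),$$
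taking $n^h_\ell=X$ if $\kappa=3$ and $n^v_\ell=X$ if $\lambda=3$.

Conditions (I1), (I4) and (I8) are immediate. (I2) and (I5) hold because every up-set $P$ satisfies $P=-P$. (I3) follows from $x_i=x_{i+1}-u_{\kappa_i}$. (I6) holds because only the index $0$ has phase $0$.

For (I7), suppose $(y,z)$ lies in both $C_{(s,\kappa,\lambda')}+h_\kappa$ and $C_{(s',\kappa',\lambda)}+v_\lambda$. Then there are indices with $\ell_{ij'}=(s,\kappa,\lambda')$ and $\ell_{i'j}=(s',\kappa',\lambda)$ such that
$$y\in([x_i]+[u_{\kappa_i}])\cap[x_{i'}],\qquad z\in([x_j]+[u_{\kappa_j}])\cap[x_{j'}].$$
By (1), $i'=i+1$ and $j'=j+1$. Hence $\ell_{i'j'}=(\delta(s,s'),\kappa',\lambda')$ and $(y,z)\in C_{\ell_{i'j'}}$, as required. ∎

We can now use the absence of intersection from $\mathcal I_M$ to bound the size of a solution.

**Lemma 6.8.** *The evidence quantale generated by $\nu$ up-sets of $\mathbf P^6(\mathbb F)$ has at most $2^{7^\nu}$ elements.*

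*Proof.* Write $P^k$ for the $k$-fold sum of an up-set $P$. As $P\subseteq P+P$, we have $P^k\subseteq P^{k+1}$ for $k\ge1$. Consider a sum of seven vectors from $P$. If it is $0$, it lies in $P^2$. Otherwise it is a linear combination, with non-zero coefficients, of at most six of them. Hence $P^7=P^6$.

By commutativity and associativity, each product of generators equals one in which every generator occurs at most six times. There are at most $7^\nu$ such products, and the quantale consists of their unions. ∎

**Theorem 6.9.** *Let $\mathcal K$ be a class of RM frames, each of which is a $\mathsf{TW}$-frame or is associative. Suppose that $\mathcal K$ contains $\mathbf P^6(\mathbb Q)$, or contains $\mathbf P^6(\mathbb F_p)$ for infinitely many primes $p$. Then it is undecidable whether a finite quantale is representable over $\mathcal K$. This remains so for commutative, associative, unital, square-increasing quantales.*

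*Proof.* Suppose there were an algorithm. Given $M$, let $\nu$ be the number of variables of $\mathcal I_M$. List, up to isomorphism, the quantales of the stated kind that have at most $2^{7^\nu}$ elements and contain a solution of $\mathcal I_M$. Answer yes iff one of them is representable over $\mathcal K$.

If $M$ accepts, the answer is yes by Lemmas 6.7 and 6.8. If $M$ rejects, the answer is no by Lemma 6.6, since a representation carries a solution to a solution. This contradicts Lemma 6.4. ∎

The theorem covers the frames for $\mathsf{TW}$, $\mathsf T$, $\mathsf E$, $\mathsf{RW}$ and $\mathsf R$, the associative frames, and the finite members of each of these classes.

We conclude this section with two consequences of the construction. Both use the prime filter representation [18]: every distributive residuated lattice embeds, preserving $\lor,\land,\cdot$, in $\langle\mathcal P(X),\cup,\cap,\circ\rangle$ for some $R$ satisfying (Pre) and (Pre′).

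**Corollary 6.10.**

1. *It is undecidable whether a finite quantale has a $(\lor,\cdot)$-embedding into a distributive residuated lattice. The same holds for embeddings into De Morgan monoids.*
2. *Consider the evidence quantales on $\mathsf R$-frames that contain $N$, and add a constant $1$ for $N$. Their logic of evidence is undecidable.*

*Proof.* 1. The up-sets of $\mathbf P^6(\mathbb Q)$ form a De Morgan monoid. By the prime filter representation and Lemma 6.6, no distributive residuated lattice contains a solution of $\mathcal I_M$ when $M$ rejects. Now argue as in Theorem 6.9.

2. Let $\chi$ be the meet of $1$ and the terms $s\Rightarrow s'$, for $s\le s'$ in $\mathcal I_M$. Consider the inequality $\chi\cdot(o\cdot o)\le f$. If $M$ accepts, it fails under the assignment of Lemma 6.7, where $\chi=1$.

Suppose $M$ rejects, and take any assignment in one of the quantales in question. The up-sets of the frame form a distributive, commutative, square-increasing residuated lattice. As $\chi\subseteq N$, we have $\chi\circ\chi=\chi$. So this algebra has a quotient in which $P$ is below $P'$ iff $\chi\circ P\subseteq P'$ [9]. The inequalities of $\mathcal I_M$ hold in the quotient. By the observation in part 1, so does $o\cdot o\le f$. This means that $\chi\circ(o\circ o)\subseteq f$. Lemma 6.4 completes the proof. ∎

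By contrast, the logic of all commutative, associative, unital, square-increasing quantales is positive $\mathsf R$ without distribution, which is decidable [16, 9].

## 7 Conclusion

Combining evidence by fusion closes evidential support under relevant modus ponens, and it makes coherent justification expressible without further connectives. Over $\mathsf B$, the resulting modal logic has a finite axiomatisation. However, the three facts recalled in the introduction fail. The modal logic with $\mathrm A$ is undecidable already over $\mathsf B$. The laws of evidence have no finite basis over any of the seven relevant logics considered. From $\mathsf{TW}$ to $\mathsf R$, the finite quantales of evidence cannot be recognised by an algorithm.

Several questions remain. Firstly, Theorem 4.5 uses the global modality, and we have not settled the decidability of the fragment without it. Secondly, the evidence in Lemma 4.4 is not closed under intersection, so that construction does not apply to topologies closed under fusion. Thirdly, it would be interesting to find a natural infinite basis for the logic of evidence that extends the majority laws.

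## A Technical appendix

### A.1 Proof of Lemma 3.4

Let $\nabla_1=\{\varphi\to\psi\mid\varphi\in\Delta,\ \psi\notin z\}$. Suppose $\Gamma$ contained a disjunction $\bigvee_i(\varphi_i\to\psi_i)$ from $\nabla_1$. It would then contain $\bigwedge_i\varphi_i\to\bigvee_i\psi_i$. So $\bigvee_i\psi_i\in z$, contradicting primeness. By Lemma 3.3(1), there is a prime theory $x\supseteq\Gamma$ disjoint from $\nabla_1$. Thus $x\cdot\Delta\subseteq z$.

Let $\nabla_2=\{\varphi\mid\varphi\to\psi\in x\text{ for some }\psi\notin z\}$. Suppose $\Delta$ contained a disjunction $\bigvee_i\varphi_i$ from $\nabla_2$, with witnesses $\psi_i$. Then $\bigvee_i\varphi_i\to\bigvee_i\psi_i\in x$, and again $\bigvee_i\psi_i\in z$. So there is a prime theory $y\supseteq\Delta$ disjoint from $\nabla_2$, and $x\cdot y\subseteq z$.

Finally, take $\gamma\in G$ and $\psi\notin z$. Then $\gamma\to\psi\in\nabla_1$. The scheme $\gamma\to(\bar\gamma\to\psi)$ gives $\bar\gamma\in\nabla_2$. Hence $x$ and $y$ are non-trivial and belong to $X^w$. ∎

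### A.2 Proof of Lemma 6.4

Consider deterministic Turing machines that start at position $0$ of a blank two-way tape and move the head at every step. Those that halt in the state *yes* are recursively inseparable from those that halt in the state *no*. We adopt the convention that, after a halting configuration, the head disappears and the tape stays fixed.

For $i,j\ge1$, let $e(i,j)$ record the symbol at position $i-j$ at time $i+j-2$, together with the state if the head is there. Put $e(i,j)=\#$ if $ij=0$. At time $n$ the head is at a position in $[-n,n]$ with the parity of $n$. Hence $e(i+1,j+1)$ is determined by three entries: $e(i,j)$ gives the tape symbol, while $e(i,j+1)$ and $e(i+1,j)$ tell whether the head arrives and in which state. Here $\#$ is read as a blank without the head, except that three entries $\#$ produce the initial entry $e(1,1)$.

Put $c(i,j)=\langle e(i,j),e(i,j-1)\rangle$ for $i,j\ge1$, and $c(i,j)=\#$ otherwise. Then $c(i+1,j+1)$ is a function $\delta$ of $c(i,j+1)$ and $c(i+1,j)$, and $\delta$ is computable from the Turing machine. Let $H$ consist of the pairs whose first component records a state, and $H_{\rm no}$ of those in which this state is *no*.

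The head traces a path from $(1,1)$, increasing $i$ when it moves right and $j$ when it moves left. So the array machine accepts if the Turing machine halts in *yes*, and rejects if it halts in *no*. ∎

## References

[1] S. Abramsky and S. Vickers (1993): Quantales, observational logic and process semantics. *Mathematical Structures in Computer Science* 3.

[2] H. Andréka and Sz. Mikulás (2011): Axiomatizability of positive algebras of binary relations. *Algebra Universalis* 66.

[3] A. Baltag, N. Bezhanishvili, A. Özgün and S. Smets (2022): Justified belief, knowledge, and the topology of evidence. *Synthese* 200.

[4] R. Berger (1966): The undecidability of the domino problem. *Memoirs of the American Mathematical Society* 66.

[5] C. Brown and D. Gurr (1993): A representation theorem for quantales. *Journal of Pure and Applied Algebra* 85.

[6] G. Frosoni (2016): Conuclear images of substructural logics. *Mathematical Logic Quarterly* 62.

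[7] A. Fuhrmann (1990): Models for relevant modal logics. *Studia Logica* 49.

[8] D. Gabbay, A. Kurucz, F. Wolter and M. Zakharyaschev (2003): *Many-Dimensional Modal Logics: Theory and Applications*. Elsevier.

[9] N. Galatos, P. Jipsen, T. Kowalski and H. Ono (2007): *Residuated Lattices: An Algebraic Glimpse at Substructural Logics*. Elsevier.

[10] R. Hirsch and I. Hodkinson (2001): Representability is not decidable for finite relation algebras. *Transactions of the American Mathematical Society* 353.

[11] R. Hirsch and M. Jackson (2012): Undecidability of representability as binary relations. *Journal of Symbolic Logic* 77.

[12] M. Kanovich, S. Kuznetsov and A. Scedrov (2019): L-models and R-models for Lambek calculus enriched with additives and the multiplicative unit. In *WoLLIC 2019*. Springer.

[13] S. B. Knudstorp (2026): Undecidability in relevant logic. arXiv:2605.29880.

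[14] R. C. Lyndon (1961): Relation algebras and projective geometries. *Michigan Mathematical Journal* 8.

[15] J. C. C. McKinsey (1941): A solution of the decision problem for the Lewis systems S2 and S4, with an application to topology. *Journal of Symbolic Logic* 6.

[16] R. K. Meyer (1966): *Topics in Modal and Many-Valued Logic*. PhD thesis, University of Pittsburgh.

[17] F. Montagna and C. Tsinakis (2010): Ordered groups with a conucleus. *Journal of Pure and Applied Algebra* 214.

[18] G. Restall (2000): *An Introduction to Substructural Logics*. Routledge.

[19] R. Routley, V. Plumwood, R. K. Meyer and R. T. Brady (1982): *Relevant Logics and Their Rivals*, vol. 1. Ridgeview.

[20] I. Sedlár (2026): Non-classical Topological Evidence Logic. *AiML 2026*. arXiv:2606.31888.

[21] A. Tarski (1938): Der Aussagenkalkül und die Topologie. *Fundamenta Mathematicae* 31.

[22] A. Urquhart (1984): The undecidability of entailment and relevant implication. *Journal of Symbolic Logic* 49.
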